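# Tight Sample Complexity for Pure Exploration Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identifying, with confidence $1-\delta$, the best basis of a rank-$k$ matroid whose elements are stochastic arms with gaps $\Delta_x$. Chen, Gupta and Li solved this problem with $O(\sum_x\Delta_x^{-2}(\ln\delta^{-1}+\ln k+\ln\ln\Delta_x^{-1}))$ samples. We replace the last two terms by an entropy determined by the matroid and the sorted gaps, plus a single iterated-logarithm term for the smallest gap. Apart from that term, which is needed even for two arms, we prove a matching lower bound for every matroid and every gap sequence. A tight bound of this kind was known for rank one, where it is the recently proved gap-entropy conjecture.

## 1 Introduction

In pure exploration, a learner samples unknown distributions, called arms, in order to choose the best feasible set of them. Matroid constraints cover the best arm, the top $k$ arms, the best arm in each of several groups, and spanning trees. We study the exact identification problem of Chen, Gupta and Li [CGL16].

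**Definition 1.1 (Exact-Basis).** The input is $\delta\in(0,0.1)$ and a matroid $\mathcal M$ of rank $k$, without loops or coloops, on a set $S$ of $n$ arms. Arm $x$ yields independent 1-sub-Gaussian samples with unknown mean $\mu_x\in\mathbb R$. The basis $B^*$ of largest total mean is assumed unique. An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and outputs $B^*$ with probability at least $1-\delta$.

### 1.1 Upper and Lower Bounds for Exact Identification

The *gap* $\Delta_x$ is the loss in optimal weight when we are forced to reverse the decision on $x$. Let $\Delta_{[1]}\le\dots\le\Delta_{[n]}$ be the numbers $\min(\Delta_x,1)$, and let $H=\sum_i\Delta_{[i]}^{-2}$. The main theorem of [CGL16] gives the sample bound
$$O\Big(H\ln\delta^{-1}+H\ln k+\sum_i\Delta_{[i]}^{-2}\ln\ln\frac{16}{\Delta_{[i]}}\Big).\tag{1}$$

For rank one, Aronow, Kallus and Lopatto [AKL26] and Yao, Zhao and Zhou [YZZ26] proved the bound conjectured in [CL16]:
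$$O\Big(H\ln\delta^{-1}+H\cdot\mathrm{Ent}+\Delta_{[1]}^{-2}\ln\ln\frac{16}{\Delta_{[1]}}\Big).$$
The *gap entropy* $\mathrm{Ent}$ is the Shannon entropy of the shares of $H$ contributed by the gaps in the intervals $(2^{-r-1},2^{-r}]$. The following quantity takes its place for general matroids.

**Definition 1.2.** A family of bases *disputes* an arm if some but not all of them contain it. Let $\ell_i$ be the least number of bases that dispute at least $i$ arms, and put
$$\Phi=\sum_{i=1}^n\Delta_{[i]}^{-2}\ln\frac{H\Delta_{[i]}^2}{\ell_i}.$$

The smallest gap occurs at least twice, so $2\le\ell_i\le\max(2,i)\le H\Delta_{[i]}^2$. Thus every term is nonnegative.

**Theorem 1.3 (Main Result).** *There is a $\delta$-correct algorithm for Exact-Basis whose expected number of samples is*
$$O\Big(H\ln\delta^{-1}+\Phi+\Delta_{[1]}^{-2}\ln\ln\frac{16}{\Delta_{[1]}}\Big).$$
*With probability at least $1-\delta$, it outputs $B^*$ within this many samples.*

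Given an independence oracle, its running time is polynomial in $n$ and the number of samples. The next proposition, proved in the appendix, shows that the theorem implies both earlier bounds.

**Proposition 1.4.** *We have $\Phi\le H(\ln\min(k,n-k)+\mathrm{Ent}+O(1))$ and $H\cdot\mathrm{Ent}=O(\sum_i\Delta_{[i]}^{-2}\ln\ln(16/\Delta_{[i]}))$.*

Both of the last two terms of (1) can be improved at once. Suppose we must choose one arm from each of $\sqrt n$ pairs and one from all the remaining arms, every gap is $\Delta$, and $\delta$ is constant. Then $\ell_i\ge i-2\sqrt n$. Our bound is $O(\Delta^{-2}(n+\ln\ln\Delta^{-1}))$, whereas (1) is of order $n\Delta^{-2}(\ln n+\ln\ln\Delta^{-1})$.

**Theorem 1.5 (Lower Bound for Every Matroid).** *Fix any $\mathcal M$ and any $\mu$ with gaps at most 1. For every algorithm that is $\delta$-correct on unit-variance Gaussian instances over $\mathcal M$, there is such an instance $\nu$, with $\Delta_{[i]}(\nu)\ge\Delta_{[i]}(\mu)$ for all $i$, on which it takes $\Omega(H(\mu)\ln\delta^{-1}+\Phi(\mu))$ samples in expectation.*

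All implied constants are absolute. Differentiation shows that $\Phi$ decreases when gaps grow. So, up to the last term of Theorem 1.3, we determine the minimax cost for every matroid and gap sequence. That term cannot be dropped even for two arms [Far64].

The lower bound is a worst case over instances with at least the given gaps, and it uses means outside $[0,1]$. It is not a bound at each individual instance.

### 1.2 Earlier Techniques and New Ideas

From [CLQ17a] we take geometrically growing budgets, with error probability allotted in proportion to work. Bounds on joint premature eliminations, like our Lemma 4.1, are used for rank one in [AKL26, YZZ26].

We sort the arms into greedy layers, as in the sparse certificates of [NI92], and estimate deeper layers with less confidence. This replaces the union bound over $k$ optimal arms.

The main difficulty is to control the error summed over all budgets that are too small. In a matroid, one bad estimate can make many hard arms look easy. We show that an arm responsible for a likely error at one budget lies in a circuit that protects it at all much larger budgets. An exchange argument then shows that few arms can be responsible.

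The lower bound uses the principal partition [Fuj09], as Soto [Sot13] did for the matroid secretary problem. In each part we treat short and long circuits separately. The long case extends a symmetry argument of [CLQ17b].

### 1.3 Further Related Work

General combinatorial constraints were introduced in [CLK+14]. The algorithms of [CGL+17, KJKJ20] apply to matroids, but their bounds carry a factor logarithmic in the inverse gap. For uniform matroids, [CLQ17b] gives a bound that also depends on which gaps belong to optimal arms, and that retains the last term of (1). In that special case, neither their bound nor ours implies the other.

## 2 Preliminaries

### 2.1 Facts about Matroids

We break ties by a fixed order, so a weight vector ranks the arms from *first* (heaviest) to *last*. Each statement has a dual, obtained by dualizing $\mathcal M$, negating weights, reversing the tie order and complementing bases.

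Given a basis $B$, call $e\in B$ and $f\notin B$ *neighbors*, written $e\sim f$, if $B-e+f$ is a basis. The arm $f$ and its neighbors form a circuit $C(f,B)$. The arm $e$ and its neighbors form a cocircuit. The following facts are standard.

**Fact 2.1.** Let $v$ be a weight vector.

1. $B$ is optimal for $v$ iff $v_e\ge v_f$ whenever $e\sim f$. It is the only optimum if these inequalities are strict.
2. With $C$ ranging over circuits and $D$ over cocircuits, the *threshold* of $x$ is
$$\theta_x(v)=\max_{C\ni x}\min_{y\in C-x}v_y=\min_{D\ni x}\max_{y\in D-x}v_y.$$
If $B$ is optimal, then $\theta_f(v)=\min_{e\sim f}v_e$ and $\theta_e(v)=\max_{f\sim e}v_f$.
3. The last arm of a circuit is outside the greedy basis. Changing $K$ weights removes at most $K$ arms from that basis.

Write $\theta_x=\theta_x(\mu)$, so $\Delta_x=|\mu_x-\theta_x|$. With respect to $B^*$ and $\mu$, the *partner* $\pi(x)$ is the first neighbor of $x$ if $x\in B^*$, and its last neighbor otherwise. Then $\theta_x=\mu_{\pi(x)}$ and $\Delta_{\pi(x)}\le\Delta_x$. Put $\Delta_{\min}=\min_x\Delta_x$.

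Given $B$, $v$ and a set $V$ of $m$ arms, we define a *layering* of $V$. Repeatedly remove from $V\setminus B$ its greedy maximal independent subset, obtaining layers $1,2,\dots$. Do the dual with $V\cap B$. Let $\lambda(x)$ be the layer number of $x$. Let $\mathrm{dis}_V(L)$ be the largest number of arms of $V$ disputed by at most $L$ bases.

**Lemma 2.2.**

1. *If $x\in V\setminus B$ and $j<\lambda(x)$, every cocircuit through $x$ contains an arm that precedes $x$ and lies in layer $j$ of $V\setminus B$.*
2. *The arms of $V\setminus B$ with $\lambda\ge a$ have rank at most $m/a$.*
3. *At most $\mathrm{dis}_V(2a+1)$ arms have $\lambda\le a$.*

*Proof.* (1) The arms of layer $j$ preceding $x$ span it, and a circuit cannot meet a cocircuit in exactly one arm. (2) Each of the first $\lceil a\rceil$ layers spans these arms. (3) Take $B$, a basis containing each of these layers of $V\setminus B$, and a basis avoiding each of these layers of $V\cap B$. ∎

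### 2.2 Layered Sampling

Let $\eta$ be a sufficiently small absolute constant times $\delta$. Our procedures take a budget $T$ and run in rounds $r=0,1,\dots$ on active sets $S=V_0\supseteq V_1\supseteq\cdots$, until no arm is active. In round $r$ we write
$$\varepsilon=2^{-r},\qquad R=T4^{-r},\qquad m=|V_r|,\qquad q(a)=\Big\lceil2\varepsilon^{-2}\ln\frac{2R^2}{\eta a^2}\Big\rceil.$$
A procedure *gives up* before round $r$ if $\sum_{s\le r}4^s|V_s|>T$. Hence $\sum m/R\le1$ over the executed rounds.

Each round uses a fresh sequence of samples for every arm. It begins by choosing a layering $\lambda$ of $V_r$ and drawing $q(\lambda(x))$ samples from each $x$.

Call an arm *$a$-unlucky* if the average of some prefix of its sequence, of length at least $q(a)$, errs by more than $\varepsilon$. By the maximal form of the sub-Gaussian tail bound, this has probability at most $\eta(a/R)^2$. Let $X_r$ consist of the arms $x\in V_r$ that are $\lambda(x)$-unlucky.

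We measure cost by
$$G(V,R)=|V|\ln\eta^{-1}+\int_1^{\max(1,R)}\mathrm{dis}_V(L)\,\frac{dL}L.$$
It is monotone in both arguments and subadditive in $V$. For $m=|V|$ and any layering,
$$\frac m2\ln\frac R{\eta m}\le\frac12\sum_{x\in V}\ln\frac R{\eta\lambda(x)}\le G(V,R)\le\sum_{i\le m}\Big(\ln\eta^{-1}+\ln^+\frac R{\ell_i}\Big).\tag{2}$$
The middle inequality, used only for $m\le R$, follows by integrating $\#\{\lambda\le L\}\le\mathrm{dis}_V(3L)$. The last follows from $\mathrm{dis}_V(L)\le\#\{i\le m:\ell_i\le L\}$. In particular, the initial sampling costs $O(4^rG(V_r,R))$.

**Lemma 2.3.** *Let $\Gamma=H\ln\eta^{-1}+\Phi+H\ln^+(T/H)$, and let $T/\Gamma$ exceed a large constant. With probability $1-O(\eta)$ the following holds. If in every executed round all arms of $V_{r+1}\setminus X_r$ have gap at most $36\varepsilon$, then the procedure does not give up, and $\sum_r4^rG(V_r,T4^{-r})=O(\Gamma)$.*

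*Proof.* Condition on the past before round $r$, and put $p=\eta(m/R)^2$. Then $\mathbb E|X_r|\le pm$.

An arm disputed by $L$ bases lies in $B\triangle B'$ for one of these bases $B'$. By Lemma 2.2(2) and its dual, each such set has at most $2m/a$ arms with $\lambda\ge a$. For $L\le m$, taking $a=\sqrt{Lm}$ gives
$$\mathbb E\,\mathrm{dis}_{X_r}(L)\le 2Lm/a+m\eta(a/R)^2\le3\sqrt{Lm}.$$
Use this bound for $L\le p^2m$ and the bound $pm$ beyond. By (2),
$$\mathbb E\,G(X_r,R)\le pm\Big(\ln\eta^{-1}+6+\ln\frac R{p^2m}\Big)\le18p\,G(V_r,R).$$
The values of $p$ sum to at most $\eta$. By Markov's inequality, with probability $1-O(\eta)$ we have $G(X_r,R)\le G(V_r,R)/8$ in all executed rounds.

Let $A_r=\{x:\min(\Delta_x,1)\le72\cdot2^{-r}\}$ and $G_r=4^rG(V_r,T4^{-r})$. Then $V_0=A_0$, and subadditivity gives
$$G_r\le4^rG(A_r,T4^{-r})+G_{r-1}/2.$$
Summing and using (2), we obtain
$$\sum_rG_r\le2\sum_i\ \sum_{r:\,2^r\le72/\Delta_{[i]}}4^r\Big(\ln\eta^{-1}+\ln^+\frac{T}{4^r\ell_i}\Big)=O(\Gamma).$$
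This sum includes any round before which the procedure gives up. Since $4^r|V_r|\le G_r$, there is no such round. ∎

## 3 Proposing a Basis

A *candidate* for budget $T$ is a triple $(B,\tau,d)$. Here $B$ is a basis, $\tau\in\mathbb R^S$ satisfies $\tau_e\ge\tau_f$ whenever $e\sim f$, and $T^{-1/2}\le d\le1$. Its *margins* are
$$g_x=\mu_x-\tau_x\quad(x\in B),\qquad g_x=\tau_x-\mu_x\quad(x\notin B).$$
If all margins are positive, then $B=B^*$. In this section we find a candidate whose margins are at least a constant times the gaps. All layerings here refer to an arbitrary fixed basis $B_0$.

### 3.1 The Estimation Procedure

Let $a_j=\lceil m2^{-2^j}\rceil$, and let $J\ge0$ be the first index with $a_J=1$.

> **Algorithm 1: Estimate$(V)$**
> 1. Layer $V$ under constant weights and sample each $x$ $q(\lambda(x))$ times. Set $V^0=V$.
> 2. For $j=0,\dots,J$, bring each arm of $V^j$ up to at least $q(a_j)$ samples. If $j<J$, layer $V^j$ by empirical means and let $V^{j+1}$ be its first $a_j+1$ layers.
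> 3. Return the empirical means $z$.

Call $x$ *accurate* if $|z_x-\mu_x|\le\varepsilon$. All arms outside $X_r$ are accurate.

**Lemma 3.1.** *Estimate takes $O(4^rG(V,R))$ samples. With probability at least $1-10\eta m/R$, the following statements hold.*

1. *All arms in the first two layers of $V$ under $\mu$ are accurate.*
2. *If $x\in V\setminus B_0$ is inaccurate, each cocircuit through $x$ contains two other arms of $V\setminus B_0$ with mean at least $z_x-\varepsilon$. The dual holds on $V\cap B_0$.*

*Proof.* Step 1 and phase 0 are covered by (2). Phase $j+1$ adds $O(4^r2^j)$ samples to each arm of $V^{j+1}$. By Lemma 2.2(3), $|V^{j+1}|\le\mathrm{dis}_V(10m2^{-2^j})$. The intervals $[10m2^{-2^j},10m2^{-2^{j-1}})$, for $j<J$, are disjoint subsets of $[1,10m]$ of logarithmic length $2^{j-1}\ln2$. Hence $\sum_j2^j|V^{j+1}|=O(G(V,R))$.

By Lemma 2.2(2), the $i$th largest initial layer number in an independent subset of $V\setminus B_0$ is at most $m/i$. Apply this and its dual to the four layers in statement 1. That statement fails with probability at most $4\eta(m/R)^2\sum_ii^{-2}\le7\eta m/R$.

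By Markov's inequality, fewer than $a_j$ arms are $a_j$-unlucky for every $j\le J$, except with probability $\sum_j\eta ma_j/R^2\le3\eta m/R$. In that case all of $V^J$ is accurate. If $x\in V^j\setminus V^{j+1}$, then two of the first $a_j+1$ layers of phase $j$ contain no $a_j$-unlucky arm. Lemma 2.2(1), applied to these layers, gives statement 2. ∎

### 3.2 Building the Candidate

We use Median Elimination [EMM06]. With probability $1-\eta$, it finds one of $m$ arms whose mean is within $d$ of the best, using $O(md^{-2}\ln\eta^{-1})$ samples. Its proof needs only sub-Gaussian tails.

> **Algorithm 2: Propose$(T)$**
> 1. In round $r$, compute $z^r=$ Estimate$(V_r)$. Extend it by $+\infty$ on selected arms and $-\infty$ on discarded arms. Select each active $x$ with $z^r_x>\theta_x(z^r)+6\varepsilon$, and discard each with $z^r_x<\theta_x(z^r)-6\varepsilon$.
> 2. When no arm is active, let $B$ be the selected set. Let $r^*$ be the last round and $d=2^{-r^*}$.
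> 3. Over the rounds in which $x$ was active, let $z^+_x=\min_r(z_x^r+2^{-r})$ and $z^-_x=\max_r(z_x^r-2^{-r})$. For $e\in B$ and $f\notin B$, set
> $$\hat\theta_e=\max_{f\sim e}z^+_f,\qquad\hat\theta_f=\min_{e\sim f}z^-_e,$$
> $$\tau_e=\tfrac12\big(\hat\theta_e+\max_{f\sim e}\hat\theta_f\big),\qquad\tau_f=\tfrac12\big(\hat\theta_f+\min_{e\sim f}\hat\theta_e\big).$$
> 4. If $d<1$, let $V=V_{\max(0,r^*-4)}$. By Median Elimination, find $f^*\in V\setminus B$ maximizing $\mu_f-\hat\theta_f$ to within $d$. Then find a neighbor $e^*\in V$ of $f^*$ minimizing $\mu_e$ to within $d$.

The procedure also gives up if $B$ is not a basis or a search set in step 4 is empty. Otherwise it produces a candidate, because $\tau_e\ge(\hat\theta_e+\hat\theta_f)/2\ge\tau_f$ for neighbors.

**Lemma 3.2.** *Let $T$ be as in Lemma 2.3. With probability $1-O(\eta)$, Propose takes $O(\Gamma)$ samples and returns a candidate with $B=B^*$, $3d<\Delta_{\min}$ and $g_x\ge\Delta_x/6$ for all $x$. If $d<1$, then also $3d<\mu_{e^*}-\mu_{f^*}\le58d$.*

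*Proof.* Assume the events of Lemmas 2.3 and 3.1 in all rounds. Neighbors refer to $B^*$. Consider a round before which all decisions were right, and write $z=z^r$. Extend $\mu|_{V_r}$ by $\pm\infty$ as in step 1, and let $\bar\theta_x$ be its thresholds. Thus $\bar\theta_x$ is the mean of the nearest active neighbor of $x$, and is infinite if there is none. We make three observations.

(a) *Active partners and active arms of $B^*\triangle B_0$ are accurate.* An arm of $B^*\setminus B_0$ is first in a cocircuit, and a partner outside $B^*\cup B_0$ is second in one. By Lemma 2.2(1) they lie in the first two layers under $\mu$. The other cases are dual.

(b) *$\theta_x(z)$ and $\bar\theta_x$ are equal or differ by at most $2\varepsilon$.* Take a cocircuit $D\ni x$, and let $E=(D\cap V_r)\setminus(B_0+x)$. If $E$ is nonempty, its first arm lies in the first two layers and is accurate. With Lemma 3.1(2), this gives $|\max_Ez-\max_E\mu|\le\varepsilon$. By the cocircuit formula, replacing $\mu$ by $z$ on $V_r\setminus B_0$ moves the threshold by at most $\varepsilon$. The circuit formula handles $V_r\cap B_0$.

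(c) *If $e\sim f$ and $f$ is active, then $z_f\le\bar\theta_e+\varepsilon\le\theta_e+\varepsilon$.* This is clear if $f$ is accurate. Otherwise $f\notin B_0$ by (a), and we apply Lemma 3.1(2) to the cocircuit formed by $e$ and its neighbors.

*The decisions.* Let $f\notin B^*$ be active. If it has no active neighbor, it is discarded. Otherwise (b), and (c) for its nearest active neighbor, give
$$z_f\le\theta_f(z)+3\varepsilon-\Delta_{\min}.$$
So $f$ is not selected, and it is discarded if $\Delta_{\min}>9\varepsilon$. By duality and induction, all decisions are right, and $\Delta_{\min}\le18d$ if $d<1$. By (b), every accurate arm with gap above $9\varepsilon$ is decided. So Lemma 2.3 applies and bounds the cost, including that of step 4.

An accurate arm is decided only if $|\mu_x-\bar\theta_x|>3\varepsilon$. It follows that
$$\text{a partner $x$ is decided in round $r$ only if }\Delta_x>3\cdot2^{-r}.\tag{3}$$
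Indeed, if $\pi(x)$ is active, then $\bar\theta_x=\theta_x$. If not, use induction and $\Delta_x\ge\Delta_{\pi(x)}$. There are partners of gap $\Delta_{\min}$ both inside and outside $B^*$, so $3d<\Delta_{\min}$.

*The margins.* Let $e\in B^*$. By (a), $\hat\theta_e\ge z^+_{\pi(e)}\ge\theta_e$. For $f\sim e$, consider the last round in which both $f$ and $e'=\pi(f)$ are active.

- If $f$ is discarded, (b) gives $z_f<\mu_{e'}-4\varepsilon$.
- If $e'$ is selected, then $\bar\theta_{e'}<\mu_{e'}-3\varepsilon$, and (c) gives $z_f<\mu_{e'}-2\varepsilon$.

Using $\mu_{e'}\le\mu_e$ and (c) again, we get
$$z_f^+\le\min(\mu_e-\varepsilon,\ \theta_e+2\varepsilon)\le\mu_e-\Delta_e/3.$$
Thus $\theta_e\le\hat\theta_e\le\mu_e-\Delta_e/3$. Dually, $\mu_f+\Delta_f/3\le\hat\theta_f\le\theta_f$. As $\theta_f\le\mu_e$ for neighbors, $\tau_e\le\mu_e-\Delta_e/6$. The other margins are dual.

*The pair.* By (3), the set $V$ of step 4 contains every partner with gap at most $96d$. Hence $\Delta_{f^*}/3\le\hat\theta_{f^*}-\mu_{f^*}\le\Delta_{\min}+d\le19d$. Therefore $\pi(f^*)\in V$, and $\Delta_{\min}\le\mu_{e^*}-\mu_{f^*}\le58d$. ∎

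## 4 An Optimal Algorithm for the Exact-Basis Problem

When the budget is too small, Propose may return a wrong candidate. We test candidates as follows.

> **Algorithm 3: Check$(B,\tau,d;T)$**
>
> In round $r$, layer $V_r$ with respect to $B$ and $\tau$, and sample each $x$ $q(\lambda(x))$ times. Remove the arms whose empirical margin exceeds $d/4+2\varepsilon$. Accept when no arm is active.

### 4.1 Two Reasons for Rejection

Fix an integer $K\ge1$. A candidate for budget $T$ is *regular* if there is a set $W$ of at most $K$ arms such that all margins outside $W$ are positive and $\sum_{x\notin W}g_x^{-2}\le2T$. Changing the means on $W$ can make all margins positive, so a regular candidate has $|B\triangle B^*|\le2K$ by Fact 2.1(3).

**Lemma 4.1.** *A candidate with $B\ne B^*$ is accepted with probability at most $\eta$. An irregular candidate is accepted with probability at most $2^{-K}$.*

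*Proof.* Let $P$ be the set of arms $x$ removed in a round with $\varepsilon\ge g_x$. Given the past, active arms enter $P$ independently, each with probability at most $\eta m/R$.

Fix $Y\subseteq S$. Before round $r$, give $x\in Y$ the value 1 if it has entered $P$, and the value $\eta(1-\sum_{s<r}4^s|V_s|/T)$ otherwise. The product of these values is a nonnegative supermartingale. Hence
$$\Pr[Y\subseteq P]\le\eta^{|Y|}.$$
On acceptance, $P$ contains all arms with nonpositive margin. This proves the first claim, and the second when there are more than $K$ such arms.

Otherwise, let $g>0$ be the $(K+1)$st smallest margin. Put $a_x=(g/\max(g,g_x))^2$ and $A=\sum_xa_x\ge K+1$. Irregularity gives $A>2Tg^2$. An arm outside $P$ that is removed in round $r$ has $g_x^{-2}<4^r$. So acceptance implies $\sum_{x\notin P}a_x\le Tg^2$, and hence $a(P):=\sum_{x\in P}a_x\ge A/2$. Expanding the product gives
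$$\mathbb E\,16^{a(P)}\le\mathbb E\prod_x(1+15a_x\mathbf 1_{x\in P})\le\prod_x(1+15\eta a_x)\le2^A.$$
By Markov's inequality, acceptance has probability at most $2^{-A}$. ∎

Call an arm $y$ *$T'$-exposed* if it lies in a circuit from which at most $K+1$ arms can be deleted so that the rest satisfy $\mu_x>\mu_y$ and $\sum_x(\mu_x-\mu_y)^{-2}\le2T'$. This property does not refer to any candidate. However, a regular candidate for budget $T'$ yields exposed arms:
$$u\notin B,\quad y\in C(u,B),\quad\min_{e\sim u}\tau_e\ge\mu_y\quad\Longrightarrow\quad y\text{ is $T'$-exposed.}\tag{4}$$
To see this, delete $u$ and $W$. Each remaining $x$ has $\mu_x-\mu_y\ge g_x>0$.

**Lemma 4.2.** *Put $\rho=2^KT^{-1/2}$. Suppose $y\in B$ satisfies $\gamma:=d/4-g_y\ge\rho$ and is $T'$-exposed, where $n\le T'\le2^{-K}T$. Then Check accepts with probability at most $2^{-K}$.*

*Proof.* Let $C$ be the exposing circuit, and let $Y=\{x\in C\cap B:\tau_x\le\tau_y\}$. While $y$ is active, the dual of Lemma 2.2(1) gives $\lambda(y)\le|Y\cap V_r|$. Removing $y$ requires an error above $2\varepsilon+\gamma$. This has conditional probability at most $\eta(\lambda(y)/R)e^{-4^r\gamma^2}$. So the acceptance probability is at most
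$$\frac\eta T\sum_{x\in Y}s_x,\qquad s_x=\sum_r4^re^{-4^r\gamma^2}\Pr[x\text{ is sampled in round }r].$$

We always have $s_x=O(\gamma^{-2})$. Put $h_x=g_x-d/4$. The arm $x$ survives a round with $3\varepsilon<h_x$ with probability at most $\eta$. Hence $s_x=O(1+h_x^{-2})$ when $h_x>0$.

For $x\in Y$ we have $\mu_x-\mu_y\le h_x+\gamma$. Thus $s_x=O(1+(\mu_x-\mu_y)^{-2})$ whenever $\mu_x>\mu_y$. The acceptance probability is therefore
$$O(\eta)\,\frac{(K+1)\rho^{-2}+n+T'}T=O(\eta)2^{-K}\le2^{-K}.\qquad∎$$

### 4.2 Summing the Error over All Budgets

Call a candidate *honest* if $d=1$, or if some neighbors $e\sim f$ of its basis satisfy $d\le\mu_e-\mu_f\le60d$. Let $p_t$ be the supremum of the acceptance probability over honest candidates for budget $2^t$ with $B\ne B^*$. The next lemma is the heart of the upper bound.

**Lemma 4.3.** *For every $K\ge1$, at most $O(K16^K)$ values of $t$ have $p_t>2^{-K}$. Consequently $\sum_tp_t^5=O(1)$.*

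*Proof.* For each such $t$, fix an honest wrong candidate $(B,\tau,d)$ that is accepted with probability above $2^{-K}$. It is regular, with exceptional set $W$, and $T=2^t\ge n$. Let $t_1$ be the least such $t$, with data $B_1,\tau^1,W_1,T_1$.

Define $w=\mu$ on $B_1$ and $w=\max(\mu,\tau^1)$ elsewhere, and let $B_w$ be the greedy basis of $w$. Changing $w$ on $W_1$ can make $B_1$ the only optimum, so $|B_1\setminus B_w|\le K$.

Call $y\in B$ a *culprit* for $t$ if
$$d/4-g_y\ge\rho,\qquad y\text{ is $T$-exposed},\qquad y\notin B_1\cap B_w.$$
Define dual culprits dually. The third condition holds whenever $y$ is last in a circuit under $\mu$, because $w\ge\mu$ with equality on $B_1$.

*Few values of $t$ have a culprit.* By Lemma 4.2, one arm is a culprit for at most $K$ values of $t$. By the same lemma, a culprit $y$ for $t\ge t_1+K$ is not $T_1$-exposed. Applying (4) to the first candidate with $u=y$ shows that $y\in B_1\cup W_1$. Thus $y\in W_1\cup(B_1\setminus B_w)$, a set of size at most $2K$. So $O(K^2)$ values of $t$ have a culprit or a dual culprit. Fix a $t$ with neither.

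*Its basis is nearly optimal.* Let $\beta=\max_{e\sim f}(\mu_f-\mu_e)>0$. Choose a maximizing pair in which $f$ is the first neighbor of $e$, and let $c=(\mu_e+\mu_f)/2$.

- Suppose all neighbors of $f$ have $\tau\ge c$. Let $y$ be the last arm of $C(f,B)$. Then $y\in B$ and $-g_y\ge\beta/2$, and $y$ is $T$-exposed by (4).
- Otherwise some $e'\sim f$ has $\tau_{e'}<c$. All neighbors of $e'$ then have $\tau<c$. So $-g_f\ge\beta/2$, and $f$ is dually $T$-exposed by the dual of (4) with $u=e'$. Also, $f$ is first in the cocircuit of $e$.

Since there is no culprit of either kind, $d/4+\beta/2<\rho$.

*Few arms have gap at most $250\rho$.* Suppose more than $N=6K+4\cdot251^24^K$ do. Exclude the at most $6K$ arms of $W\cup W_1\cup(B\triangle B_1)$. By regularity, at most $4T(251\rho)^2$ other arms have margin below $251\rho$ in either candidate. So some $u\notin B\triangle B_1$ has gap at most $250\rho$ and both margins at least $251\rho$. By duality, assume $u\notin B\cup B_1$.

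Let $y$ be the last arm of $C(u,B)-u$ under $\mu$. Then
$$\mu_y\le\theta_u\le\mu_u+250\rho\le\min(\tau_u,\tau^1_u)-\rho.$$
Hence $-g_y\ge\rho$, and $y$ is $T$-exposed by (4). If $y\in B_1$, it is last in $C(u,B)$ under $w$, so $y\notin B_w$. Thus $y$ is a culprit, a contradiction.

*Counting the remaining $t$.* If $d=1$, then $1<4\rho$, which allows $O(K)$ values of $t$. Otherwise take the pair $e\sim f$ given by honesty. The basis $B$ is optimal for $\mu+\beta\mathbf 1_B$, and thresholds are 1-Lipschitz in the maximum norm. Therefore
$$\Delta_e,\Delta_f\le60d+3\beta\le250\rho.$$
So $e$ and $f$ are among the $N$ arms of smallest gap, a set that does not depend on $t$. Moreover,
$$2^{-t/2}\le\mu_e-\mu_f\le240\cdot2^{K-t/2},$$
so each pair serves $O(K)$ values of $t$. The total is $O(KN^2)=O(K16^K)$.

Finally, $\sum_tp_t^5\le\sum_K2^{-5(K-1)}O(K16^K)=O(1)$. ∎

### 4.3 The Full Algorithm

> **Algorithm 4: Exact-Layered$(\mathcal M,\delta)$**
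>
> For $t=1,2,\dots$, run the following stage with $T=2^t$. Abandon it if a procedure gives up or the stage would exceed $T$ samples.
> 1. Run Propose$(T)$.
> 2. If $d<1$, sample each of $e^*$ and $f^*$ $\lceil8d^{-2}\ln(4t^2/\eta)\rceil$ times. Abandon the stage unless the estimate of $\mu_{e^*}-\mu_{f^*}$ lies in $[2d,59d]$.
> 3. Run Check six times independently. If all runs accept, output $B$.

**Proof of Theorem 1.3.** The estimate in step 2 errs by more than $d$ with probability at most $\eta/t^2$. This bounds the chance that a dishonest candidate reaches step 3. By Lemmas 4.1 and 4.3, the probability of ever giving a wrong answer is at most
$$\sum_t(\eta/t^2+p_t^6)\le2\eta+\eta\sum_tp_t^5=O(\eta)\le\delta/2.$$

Let $T^*$ be a large constant times the bound in the theorem. For $T\ge T^*$, both $\Gamma$ and $\Delta_{[1]}^{-2}\ln(t/\eta)$ are at most a small constant times $T$. With probability $1-O(\eta)$, Lemma 3.2 holds and step 2 passes, at a cost of $O(\Delta_{[1]}^{-2}\ln(t/\eta))$.

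The candidate then has $g_x-d/4\ge\Delta_x/12$. So in each round, Check removes every arm outside $X_r$ with gap above $36\varepsilon$. By Lemma 2.3, with probability $1-O(\eta)$ all six runs accept using $O(\Gamma)$ samples.

Thus each stage with $T\ge T^*$ outputs $B^*$ with probability at least $1-\delta/2$. Stages are independent and stage $t$ costs at most $2^t$. Both sample bounds follow. ∎

## 5 A Matching Lower Bound for Every Matroid

In this section we prove Theorem 1.5. Call a Gaussian instance $\nu$ *admissible* if $\Delta_{[i]}(\nu)\ge\Delta_{[i]}(\mu)$ for all $i$. Let $Z$ be the supremum of the algorithm's expected cost over admissible instances. We may assume $Z<\infty$.

### 5.1 Tools and a Reduction

Let $N_x$ count the samples of $x$. Suppose $\nu'$ differs from an admissible $\nu$ only at $x$, by at most $2\gamma$. Let $a$ be the probability that, under $\nu'$, the algorithm outputs the optimum of $\nu$. The change-of-measure inequality [KCG16, Lemma 1] gives $2\gamma^2\mathbb E_\nu N_x\ge0.9\ln(1/a)-\ln2$. By truncating the horizon, this holds even if $\nu'$ has ties. Hence
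$$\ln(1/a)\le3\gamma^2\,\mathbb E_\nu N_x+1.\tag{5}$$

Moving $\mu_x$ by $2\Delta_x$ across its threshold makes $B^*$ suboptimal. Then $a\le\delta$, by continuity if the new optimum is tied. This recovers the bound $Z=\Omega(H\ln\delta^{-1})$ of [CLK+14]. It remains to show $\Phi=O(Z)$.

We also use [AKL26, Proposition 2.1]. Consider best-arm identification with unit-variance Gaussian arms, means in $[0,1]$ and $\delta<0.1$. On any instance, the expected cost of a $\delta$-correct algorithm, averaged over permutations of the arms, is at least $H\cdot\mathrm{Ent}/32$. Here $H$ and $\mathrm{Ent}$ are computed from the suboptimal arms.

Given a chain $\emptyset=F_0\subset F_1\subset\dots\subset S$, subtract $jQ$ from the means in $F_j\setminus F_{j-1}$. For large $Q$, only bases that span every $F_j$ from within are competitive. So instances with means in $[-2,2]$ on the direct sum of the minors $(\mathcal M|F_j)/F_{j-1}$ become instances on $\mathcal M$, with the same optima and truncated gaps. We may therefore work on this direct sum.

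We take the chain of the principal partition [Fuj09]. Its $j$th minor, or *piece*, has $n_j$ arms and rank $k_j$. The ratios $k_j/n_j\in(0,1)$ increase with $j$, and each subset $X$ of piece $j$ has rank at least $|X|k_j/n_j$. Put $\kappa_j=\min(k_j,n_j-k_j)$.

Give piece $j$ the *slots* $u=1,\dots,\lceil n_j/8\rceil$, where slot $u$ has *height* $\lceil u/\kappa_j\rceil$. Sort all slots by height, keeping their order within each piece. For $i\le n/8$, give the $i$th slot the *label* $\Delta_{[8i]}$.

An instance is admissible if each label can be assigned to at most two arms whose gaps are at least that label, with all other gaps at least 1.

**Lemma 5.1.** *The $i$th slot has height at most $\ell_{8i}$, for $i\le n/8$.*

*Proof.* Let $L=\ell_{8i}\ge2$. The pieces with $n_j>Lk_j$ form an initial segment, in which any basis has at most $\sum k_j$ arms. Those with $n_j>L(n_j-k_j)$ form a final segment, in which any basis omits at most $\sum(n_j-k_j)$ arms. So $L$ bases dispute at most $\sum_j\min(n_j,L\kappa_j)$ arms. This is at most eight times the number of slots of height at most $L$. ∎

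The rank condition on a piece is preserved by duality. After dualizing some pieces and negating their rewards, we may assume $\kappa_j=k_j\le n_j/2$.

Choose a uniform basis of piece $j$ and a uniform arm outside it. Let $c_j\ge1$ be an integer median of the number of neighbors of that arm. Sums over $(j,u)$ below run over labelled slots, and $\gamma$ denotes the label.

### 5.2 Short Circuits

**Lemma 5.2.** $\displaystyle\sum_{(j,u)}\gamma^{-2}\ln\frac{H\gamma^2}{\lceil uc_j/k_j\rceil}=O(Z)$.

*Proof.* Fix a piece and drop its index. For some basis $B$, at least $n/4$ outside arms have at most $c$ neighbors. Call them *short*. Call $e\in B$ a *hub* if it has more than $8cn/k$ short neighbors. There are at most $k/8$ hubs, so they span at most $n/8$ arms. We can therefore choose $s=\lceil n/8\rceil$ short arms that each have a neighbor that is not a hub.

List $B$ with the hubs first. The chain of spans of prefixes splits the piece into rank-one *blocks*, each with one *center* from $B$. An outside arm joins the block of its last-listed neighbor. So each block contains at most $8cn/k$ chosen arms.

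In a block with $m$ chosen arms, give the $v$th the key $(v-1)/m$. Match slots to chosen arms in increasing order of keys. At least $\xi s$ keys lie below any $\xi\in[0,1]$. Thus, if slot $u$ is matched to the $v$th arm of its block,
$$v\le1+um/s\le65\lceil uc/k\rceil.\tag{6}$$

Do this in every piece, and work on the direct sum of all blocks. Give the centers mean $0$, the labelled arms mean $-\gamma$, and the others mean $-2$. For a block $b$ with labels, let $H_b$ be the sum of their values $\gamma^{-2}$, and let $\mathrm{Ent}_b$ be their gap entropy.

First, permute the means of the center and the labelled arms at random, independently in each block. These instances are admissible. By simulating all other arms, we obtain a $\delta$-correct best-arm algorithm for the permuted arms of any one block. Summing the cited bound over blocks gives $\sum_bH_b\mathrm{Ent}_b\le32Z$. By inequality (9) in the appendix,
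$$\sum_b\sum_v\gamma^{-2}\ln(H_b\gamma^2/v)=O(Z).\tag{7}$$

Second, return to the unpermuted means. Independently in each such block, pick a labelled arm $x_b$ with probability $\gamma^{-2}/H_b$. Pick a uniform subset $J$ of these blocks. Let $\nu^J$ reverse the sign of the mean of $x_b$ for each $b\in J$. These instances are admissible too.

For $b\in J$, let $a_b$ be the probability under $\nu^J$ of outputting the optimum of $\nu^{J-b}$. These optima are distinct, so $\sum_ba_b\le1$. Using $\ln y\le y$ and then (5),
$$\sum_{b\in J}H_b\ln\frac H{H_b}\le H+\sum_{b\in J}H_b\ln\frac1{a_b}\le2H+3\sum_{b\in J}H_b\gamma_{x_b}^2\,\mathbb E_{\nu^{J-b}}N_{x_b}.$$
The instance $\nu^{J-b}$ does not depend on $x_b$. So the expectation of the last sum is the expected number of samples, under $\nu^J$, from labelled arms in blocks outside $J$. This is at most $Z$. Hence
$$\sum_bH_b\ln(H/H_b)=O(Z).\tag{8}$$
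Adding (7) and (8) and using (6) proves the lemma. ∎

### 5.3 Long Circuits

**Lemma 5.3.** $\displaystyle\sum_{(j,u)}\gamma^{-2}\ln^+\frac{c_j\min(u,k_j)}{k_j}=O(Z)$.

*Proof.* Treat the pieces independently. In a piece with labels $\gamma_1\le\dots\le\gamma_s$, choose a uniform basis $B$ and place the following tags uniformly at random.

- Outside $B$, for each $u\le s$, one arm gets tag $u$ and mean $-\gamma_u$. The rest get mean $-1$.
- Inside $B$, for each $h\ge0$ with $2^{h+1}\le\min(s,k)$, a set of $2^h$ arms gets the tag "class $h$" and mean $\gamma_{2^{h+1}}$. The rest get mean $1$.

Each gap is at least the absolute value of the arm's mean. Assigning labels $2^h,\dots,2^{h+1}-1$ to class $h$ shows that the instance is admissible.

Fix $u$ with $\min(u,k)\ge2$; the other slots contribute zero. Take the largest $h$ with $2^{h+1}\le\min(u,k)$, and let $f$ be the arm with tag $u$. Form $\nu'$ by moving $f$ to class $h$. This changes its mean by at most $2\gamma_u$.

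Let $Y$ count the neighbors of $f$ in class $h$. Given $\nu'$ and its tags, $f$ is uniform among the $Y+1$ class-$h$ arms in the unique circuit of $B+f$. The corresponding original instances have distinct optima, so their values of $a$ in (5) sum to at most 1. By Jensen's inequality,
$$\mathbb E\ln(Y+1)\le3\gamma_u^2\,\mathbb EN_f+1.$$

With probability at least $1/2$, the arm $f$ has at least $c$ neighbors. Given such $B$ and $f$, the variable $Y$ is hypergeometric, with mean at least $c\min(u,k)/(4k)$ and variance at most its mean. Chebyshev's inequality gives
$$\mathbb E\ln(Y+1)\ge\tfrac14\ln^+\big(c\min(u,k)/k\big)-O(1).$$
Divide by $\gamma_u^2$, sum over all slots, and use $H=O(Z)$. ∎

**Proof of Theorem 1.5.** We have $\lceil uc/k\rceil\le2\lceil u/k\rceil\max(1,c\min(u,k)/k)$. So Lemmas 5.1–5.3 give
$$\sum_{i\le n/8}\phi_{8i}=O(Z),\qquad\text{where }\phi_i=\Delta_{[i]}^{-2}\Big(1+\ln\frac{H\Delta_{[i]}^2}{\ell_i}\Big).$$
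The function $y(1+\ln(H/(y\ell)))$ increases for $y\le H/\ell$ and decreases in $\ell$. Hence $\phi_i$ is nonincreasing and $\phi_1\le H$. It follows that
$$\Phi\le\sum_i\phi_i\le7H+8\sum_{i\le n/8}\phi_{8i}=O(Z).\qquad∎$$

## 6 Future Work

Our lower bound separates minors by large offsets, and we do not know whether it holds for every matroid when all means lie in $[0,1]$. Another question is whether Theorem 1.3 can be refined for all matroids by recording which gaps belong to optimal arms, as [CLQ17b] does for uniform matroids.

## A Deferred Proof

**Proof of Proposition 1.4.** Let $0<\gamma_1\le\gamma_2\le\dots\le1$ be a finite sequence with gap entropy $\mathrm{Ent}$, and let $h=\sum_i\gamma_i^{-2}$. We claim that
$$\sum_i\gamma_i^{-2}\ln(h\gamma_i^2/i)\le h(\mathrm{Ent}+O(1)).\tag{9}$$
Consider a dyadic class with $m$ members contributing $h_r$. Its $v$th member has $i\ge v$ and $h_r/(4m)\le\gamma_i^{-2}\le4h_r/m$. So its logarithm in (9) is at most $\ln(h/h_r)+\ln(4m/v)$. Since $\sum_{v\le m}\ln(4m/v)=O(m)$, the claim follows.

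Any $L$ bases dispute at most $L\min(k,n-k)$ arms. Hence $\ell_i\ge i/\min(k,n-k)$, and (9) gives the first assertion. For the second, Gibbs' inequality gives $h\cdot\mathrm{Ent}\le\sum_{r\ge0}h_r\ln(2(r+1)^2)$. ∎
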